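# Timeliness of Parallel Status Updating: The Limits of Mixing Heterogeneous Devices Under a Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redundant devices keep a remote monitor fresh, and a mixture of different devices can outperform identical devices of the same total cost. This work determines how much mixing can reduce the average Age of Information (AoI) when the devices operate independently and are bought, in any integer quantities, under one budget. Chen et al. studied zero-wait devices with exponential service and instantaneous Poisson devices. For arbitrary catalogs of such devices, the largest gain over a single kind of device is an explicit factor of about 1.058 if every price divides the budget, and about 1.691 in general. For large $K$, the worst-case relative loss from using only $K$ kinds is $\exp(-\Theta(\sqrt{K\ln K}))$. For the wider class of devices whose age has an increasing failure rate, the two factors become $e/(e-1)$ and about 2.073, and the worst-case loss is $\Theta(K^{-4})$. Each bound is matched by a construction. For zero-wait devices with general service times, the loss is unbounded for every $K$.

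## I. Introduction

Fire detection, vehicle control and other Internet of Things applications act on remote measurements whose value decays quickly. The Age of Information (AoI) measures freshness as the time since the generation of the newest update held by the monitor [1], [2].

Parallel transmission is a basic way to reduce the AoI. Queues with several servers were analyzed in [3], [4]. The division of traffic among given heterogeneous servers was studied in [5], [6], and the AoI distribution of two zero-wait (ZW) servers was derived in [7]. For independent subsystems, the tail of the AoI is the product of the individual tails [8].

Chen et al. [9] derived the average AoI of a *Basic System* of ZW devices with exponential service (type-1 devices). They also analyzed a *Hybrid System*, which adds devices that deliver Poisson updates instantly (type-2 devices). With one product of each type and a deployment budget, they found numerically that a mixture is optimal on an interval of budgets whose endpoints have a ratio of about two. They proposed cascades, and devices with general arrival and service rates, as extensions.

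These findings raise the question of how far heterogeneous deployment can be taken. A designer may be offered many products with different rates and prices. We ask how much the best mixture can gain over the best deployment with one kind of device, or with $K$ kinds. We know of no earlier general bound on this gain for the AoI.

The closest results concern sparse optimization. With type-2 devices alone, deployment is an unbounded knapsack problem, where one item type is within a tight factor $1.691\ldots$ of the optimum [10], [11]. Eisenbrand and Shmonin [12] sparsified integer solutions by exchanging subsets with equal sums. Kuhlmann, Oertel and Weismantel [13] gave approximate versions, with errors that decay geometrically in $K$ for a fixed number of linear equations. The AoI depends on an entire function, so those bounds do not apply directly. Frank–Wolfe arguments give an error $O(1/K)$ for convex objectives of bounded curvature, but need fractional quantities [14]. The computational problem of selecting random variables to minimize their expected minimum was studied in [15].

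Our contributions are as follows (see also Table I).

- For the devices of [9], we find the exact worst-case gain over one kind. If every price divides the budget, no mixture lowers the average AoI by more than about 5.5%, and a Hybrid System with two kinds approaches this limit. We also find the limiting budget interval of [9] as the price ratio grows.
- For the same devices, we show that the worst-case loss from using $K$ kinds is $\exp(-\Theta(\sqrt{K\ln K}))$ for large $K$. The upper bound is uniform over rates, prices and budgets, and all device counts are integers.
- For devices whose age has an increasing failure rate (IFR), we find the exact gain over one kind and the order $\Theta(K^{-4})$ for $K$ kinds. This class includes cascades and preemptive queues with arbitrary arrival and service rates. With general service times, no number of kinds gives any guarantee.

**Table I.** Worst-case ratio of the restricted optimum to the unrestricted optimum.

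| Device class | One kind, prices divide the budget | One kind, any prices | $K$ kinds, $K$ large |
|---|---|---|---|
| Exponential, as in [9] | $\approx1.058$ | $h\approx1.691$ | $1+e^{-\Theta(\sqrt{K\ln K})}$ |
| IFR age | $e/(e-1)\approx1.582$ | $h/(1-e^{-h})\approx2.073$ | $1+\Theta(K^{-4})$ |
| ZW, general service | $\infty$ | $\infty$ | $\infty$ |

## II. System Model

### A. Multi-Device Status Update System

Several devices observe one process and report to a monitor, which keeps the update with the latest time stamp. The devices come from a finite *catalog* of *kinds*. A kind specifies the sampling rule, the channel and the price. All devices, including copies of one kind, are mutually independent and in steady state.

The budget is $B$, and kind $j$ has price $c_j\in(0,B]$. A *deployment* is a nonzero vector $z$ of nonnegative integers, where $z_j$ is the number of devices of kind $j$. It is *feasible* if $\sum_j z_jc_j\le B$.

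### B. AoI Metric

Let $A_j$ be the steady-state AoI produced by one device of kind $j$ alone. We assume that $A_j$ has a continuous distribution and a finite mean. Its cumulative hazard is
$$H_j(x)=-\ln\Pr[A_j>x]\in[0,\infty].$$
The AoI at the monitor is the minimum of the individual ages. By independence, as in [8], its steady-state mean is
$$\Delta(z)=\int_0^\infty e^{-H_z(x)}\,dx,\qquad H_z=\sum_{j:z_j>0}z_jH_j. \tag{1}$$
We call this the average AoI. It equals the time average whenever the joint process is ergodic, as it is in [9].

Let $\Delta_*$ be the minimum of (1) over feasible deployments. Let $\Delta_K$ be the minimum over those using at most $K$ kinds. For a class $\mathcal C$ of devices, define
$$G_K(\mathcal C)=\sup\frac{\Delta_K}{\Delta_*},$$
where the supremum is over all catalogs from $\mathcal C$, all prices and all budgets. We write $G_1^{\rm div}(\mathcal C)$ when $K=1$ and every $B/c_j$ is required to be an integer. This restriction removes the gain that comes only from spending leftover money.

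### C. Device Classes

The age of a ZW device is its previous service time plus the elapsed part of its current service. In steady state these are independent. If $S$ is a service time, the elapsed part has density $\Pr[S>x]/\mathbb E[S]$.

- **Exponential class $\mathcal E$.** A type-1 device of rate $\mu$ has $H(x)=\varphi(\mu x)$, where $\varphi(y)=y-\ln(1+y)$. A type-2 device of rate $\lambda$ has $H(x)=\lambda x$. All positive rates are allowed.
- **IFR class $\mathcal I$.** These are the devices for which $H$ is convex.
- **General ZW class $\mathcal Z$.** These are ZW devices with i.i.d. positive service times of finite variance.

The class $\mathcal I$ contains $\mathcal E$. It also contains *delayed* type-2 devices, which have a fixed latency $\tau$ and $H(x)=\lambda(x-\tau)_+$. Log-concave densities are IFR, and independent sums preserve the IFR property [18]. Hence $\mathcal I$ contains ZW devices with IFR service, and preemptive last-come-first-served M/M/1 queues, whose age is a sum of two independent exponentials [19]. It is also closed under cascading independent stages, each of which samples the latest output of the previous one.

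We will use the identity
$$\varphi(y)=y^2\int_0^1\frac{t\,dt}{1+ty},\qquad\text{which gives}\qquad \frac{y^2}{2(1+y)}\le\varphi(y)\le\frac{y^2}{2}. \tag{2}$$

## III. Hazard Analysis Framework

By (1), both the cost and the cumulative hazard are linear in the deployment. Our analysis uses this linearity and three known facts.

Define
$$m_j=\lfloor B/c_j\rfloor,\qquad w(z)=\sum_j z_j/m_j.$$
Let $q_1=1$ and $q_{i+1}=q_i(q_i+1)$, and put $h=\sum_{i\ge1}1/q_i=1.691\ldots$

**Fact 1** ([10]; see also [11]). The optimum of an unbounded knapsack problem is at most $h$ times the best value attainable with one item type.

With item values $1/m_j$, this gives $w(z)\le h$ for every feasible $z$. If every price divides $B$, then $w(z)=\sum_jz_jc_j/B\le1$.

**Fact 2** (Varshamov–Gilbert [20, Lemma 4.7]). There are at least $e^{\ell/8}$ words in $\{0,1\}^\ell$ with pairwise Hamming distances at least $\ell/4$.

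Suppose a deployment uses $n\ge50$ kinds. Arrange any $2\lfloor n/3\rfloor$ of them in pairs, and let each word select one kind from each pair. We obtain a family of at least $e^{n/25}$ sets, any two of which satisfy $|S\setminus S'|=|S'\setminus S|\ge n/13$. We call it a *separated family*.

**Fact 3** ([21], [22, Theorem 3.1]). There are absolute constants $C_e,\varepsilon_0>0$ with the following property. For every compact interval $I$ and $0<\varepsilon\le\varepsilon_0$, the convex functions $I\to[-1,1]$ can be covered by at most $\exp(C_e\varepsilon^{-1/2})$ balls of radius $\varepsilon|I|^{1/2}$ in $L^2(I)$.

The first lemma removes many kinds at once by deleting some and doubling others. It combines the exchange of [12] with the partial coloring idea of Beck [16], which was used for sparsification in [17].

**Lemma 1 (Exchange).** *Let $z$ be a feasible deployment of IFR devices with $n\ge50$ kinds. Write $H=H_z$, $\Delta=\Delta(z)$ and $F_S=\sum_{j\in S}z_jH_j$. Let $H(X)=R\ge3$. Suppose that, for two distinct members $S,S'$ of a separated family, $\delta=F_S-F_{S'}$ satisfies*
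$$\sup_{[0,X]}|\delta|\le2,\qquad\Big|\int_0^Xe^{-H}\delta\Big|\le\eta\Delta,\qquad\int_0^Xe^{-H}\delta^2\le\eta\Delta. \tag{3}$$
*Then some feasible deployment with at most $12n/13$ kinds has average AoI at most $(1+3\eta+61e^{-R})\Delta$.*

The second lemma chooses prices that make the deployment $\mathbf 1=(1,\dots,1)$ optimal and penalize any change in its hazard.

**Lemma 2 (Pricing).** *There are an absolute integer $C_0\ge1$ and an absolute constant $\gamma>0$ with the following property. Suppose $n$ kinds satisfy*
$$\tfrac12(x-1)_+\le nH_j(x)\le x+2x^2\qquad(x\ge0). \tag{4}$$
*Then there are prices and a budget for which $\mathbf 1$ is feasible and every feasible $z$ satisfies*
$$\sum_jz_j\le C_0n,\qquad\frac{\Delta(z)}{\Delta(\mathbf 1)}\ge1+\gamma\int_0^1(H_z-H_{\mathbf 1})^2.$$

*Proof of Lemmas 1 and 2:* See Appendix A. ∎

## IV. Gain of Heterogeneous Deployment

### A. The Gain in the Exponential Class

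For $w>0$, define
$$\kappa(w)=\min_{0\le a\le w}\int_0^\infty\exp\Big(-ax-(w-a)\frac{\pi x^2}{4}\Big)dx. \tag{5}$$

**Theorem 1.** *For every catalog from $\mathcal E$ and every feasible deployment,*
$$\Delta(z)\ge\kappa(w(z))\,\Delta_1.$$
*Moreover, $G_1^{\rm div}(\mathcal E)=1/\kappa(1)\approx1.058$ and $G_1(\mathcal E)=h$.*

*Proof:* See Appendix B. ∎

The first constant is approached with one kind of each type. The second is approached with type-2 devices alone, and comes entirely from integer rounding. When devices are cheap, the two-kind architecture of [9] is nearly optimal for every exponential catalog.

**Corollary 1.** *Consider a catalog from $\mathcal E$ in which every price is at most $B/m$, for an integer $m\ge1$. Some feasible deployment with at most one type-1 kind and one type-2 kind has average AoI at most $(1+C/\sqrt m)\Delta_*$, where $C$ is an absolute constant.*

**Corollary 2.** *Consider one type-1 kind with rate $\mu$ and price $1$, and one type-2 kind with rate $\lambda$ and price $k$. Let $B=t(k\mu/\lambda)^2$, and let $k\to\infty$ with $t,\mu,\lambda>0$ fixed. The share of the budget that an optimal deployment spends on type-2 devices converges. Its limit is $0$ for $t\le\pi/8$, is $1$ for $t\ge1$, and lies strictly between them otherwise.*

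*Proof of Corollaries 1 and 2:* See Appendix C. ∎

Thus the interval on which both types receive a positive limiting share has endpoint ratio $8/\pi\approx2.55$. The ratio of about two in [9] was observed at finite $k$.

For arbitrary prices, no fixed number of kinds is always optimal. The next theorem gives the rate at which additional kinds lose their value.

**Theorem 2.** *There is an absolute constant $C$ such that, for all sufficiently large $K$,*
$$\exp\big(-C\sqrt{K\ln K}\big)\le G_K(\mathcal E)-1\le\exp\big(-\tfrac1{100}\sqrt{K\ln K}\big).$$
*The lower bound holds already for type-1 devices whose rates are within a factor of two of each other.*

*Proof:* See Appendix D. ∎

### B. The Gain in the IFR Class

**Theorem 3.** *For the IFR class,*
$$G_1^{\rm div}(\mathcal I)=\frac e{e-1},\qquad G_1(\mathcal I)=\frac h{1-e^{-h}}.$$
*There is an absolute constant $C$ such that, for all $K\ge1$,*
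$$\frac1{CK^4}\le G_K(\mathcal I)-1\le\frac C{K^4}.$$
*All the lower bounds hold already for type-2 devices with fixed latencies $\tau\ge0$.*

*Proof:* See Appendix E. ∎

The two constants follow quickly from Fact 1 and a classical reliability bound. The main content is the order $K^{-4}$.

**Remark 1.** As $\varepsilon\to0$, the number of kinds needed to guarantee a factor $1+\varepsilon$ is $\Theta\big(\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon)\big)$ for $\mathcal E$ and $\Theta(\varepsilon^{-1/4})$ for $\mathcal I$. Neither depends on the size of the catalog or on the budget.

### C. The Gain with General Service Times

**Theorem 4.** *For every $K\ge1$, $G_K(\mathcal Z)=\infty$. This holds already for $K+1$ kinds with two-valued service times, unit prices and budget $K+1$.*

*Proof:* See Appendix F. ∎

## V. Numerical Results

This section evaluates the formulas in a few cases. For $m$ type-1 devices of unit rate, (1) gives
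$$s_m=\int_0^\infty e^{-mx}(1+x)^m\,dx. \tag{6}$$
The values $s_1=2$, $s_2=5/4$ and $s_3=26/27$ reproduce the ratios 62.5% and 48.15% in [9, Table I].

Now let $B=1$, and offer type-1 devices of rate $s_m$ and type-2 devices of rate $1/m$, both at price $1/m$. Each pure deployment has average AoI $1$. The best mixture has AoI $48/49\approx0.980$ for $m=2$ and about $0.976$ for $m=3$. Table II gives the limit as $m\to\infty$, whose minimum is $\kappa(1)$.

**Table II.** Limiting average AoI when a share $a$ of the budget buys type-2 devices.

| $a$ | 0 | 0.2 | 0.4 | 0.6 | 0.66 | 0.8 | 1 |
|---|---|---|---|---|---|---|---|
| AoI | 1 | 0.975 | 0.956 | 0.946 | 0.945 | 0.950 | 1 |

Rounding can matter much more. Take $B=1$ and type-2 kinds with prices $0.501,\ 0.334,\ 0.143$ and rates $1,\ 1/2,\ 1/6$. Then $\Delta_1=1$, while one device of each kind gives AoI $0.6$.

## VI. Conclusion

This paper bounded the benefit of mixing independent updating devices under a budget. For the exponential and IFR classes, we obtained the exact worst-case gain over one kind and matching rates for $K$ kinds. With general service times the gain is unbounded. The constants in the two rates were not optimized, and the exchange argument does not give an efficient algorithm. The exact values of $G_2(\mathcal E)$ and $G_2(\mathcal I)$, and the corresponding limits for devices that coordinate their sampling, are left for future work.

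## Appendix

### A. Proof of Lemmas 1 and 2

*Lemma 1.* Form one deployment by doubling $z_j$ on $S\setminus S'$ and setting it to zero on $S'\setminus S$. Form another with the roles reversed. Their costs average to the cost of $z$, so one of them is feasible. It uses at most $12n/13$ kinds, and its hazard $\tilde H$ equals $H+\delta$ or $H-\delta$ on $[0,X]$.

For $|u|\le2$ we have $e^{-u}\le1-u+2u^2$. Hence (3) gives $\int_0^Xe^{-\tilde H}\le(1+3\eta)\Delta$.

For the tail, let $H(x_1)=1$. Then $\Delta\ge x_1/e$, and convexity gives $X\le Rx_1\le eR\Delta$. The function $\tilde H$ is convex, with $\tilde H(0)=0$ and $\tilde H(X)\ge R-2$. So $\tilde H(x)\ge(R-2)x/X$ for $x\ge X$, and
$$\int_X^\infty e^{-\tilde H}\le\frac{Xe^{2-R}}{R-2}\le3e^3e^{-R}\Delta\le61e^{-R}\Delta.\qquad∎$$

*Lemma 2.* Put $H=H_{\mathbf 1}$, $c_j=\int_0^\infty e^{-H}H_j$ and $B=\sum_jc_j$. The function $H$ obeys the bounds in (4). Therefore $\Delta(\mathbf 1)\le3$, and
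$$B\le\int_0^\infty e^{-(x-1)_+/2}(x+2x^2)\,dx,\qquad nc_j\ge\tfrac12\int_1^\infty e^{-x-2x^2}(x-1)\,dx.$$
Both integrals are positive absolute constants, so feasibility implies $\sum_jz_j\le C_0n$.

Let $\delta=H_z-H$. Feasibility also says that $\int_0^\infty e^{-H}\delta\le0$. Thus
$$\Delta(z)-\Delta(\mathbf 1)\ge\int_0^\infty\big(e^{-H-\delta}-e^{-H}+e^{-H}\delta\big).$$
The integrand is nonnegative by convexity. On $[0,1]$, both $H$ and $H_z$ lie in $[0,3C_0]$, so Taylor's theorem bounds the integrand below by $e^{-3C_0}\delta^2/2$. Take $\gamma=e^{-3C_0}/6$. ∎

### B. Proof of Theorem 1

We first estimate $s_m$. Expanding (6) gives
$$ms_m=\frac{m!}{m^m}\sum_{i=0}^m\frac{m^i}{i!}.$$
Ramanujan's estimate, proved by Szegő and Watson (see [23]), states that
$$\frac{e^m}2=\sum_{i<m}\frac{m^i}{i!}+\theta_m\frac{m^m}{m!}\qquad\text{with}\quad\tfrac13\le\theta_m\le\tfrac12.$$
With Stirling's bound, this yields
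$$1\le ms_m=\frac{m!\,e^m}{2m^m}+1-\theta_m\le\sqrt{\frac{\pi m}2}\,e^{1/(12m)}+\frac23.$$
The equality and Stirling's formula show that $ms_m^2\to\pi/2$. The inequalities give
$$\Big(ms_m-\frac23\Big)^2\le\frac{\pi m}2+\frac\pi2(e^{1/6}-1)\le\frac{\pi m}2+\frac49,$$
and hence
$$ms_m^2\le\frac\pi2+\frac43s_m. \tag{7}$$

The next lemma compares any number of type-1 devices with the two hazards appearing in (5).

**Lemma 3.** *Let $\omega(x)=e^{-ax-bx^2}$ with $a,b\ge0$ and $a+b>0$. Put $M_r=\int_0^\infty x^r\omega(x)\,dx$. For every integer $m\ge1$,*
$$\int_0^\infty\omega(x)\,m\varphi(s_mx)\,dx\le\max\{M_1,\ \pi M_2/4\}.$$

*Proof:* Write $s=s_m$ and define
$$g(u)=\frac2{u^2}\int_0^um\varphi(sx)\,dx=\int_0^12t\,\frac{m\varphi(sut)}{ut}\,dt.$$
By (2), $\varphi(y)/y$ is nonnegative, increasing and concave. So is $g$. We show below that
$$g(6/\pi)\le1. \tag{8}$$
It then follows that $g(u)\le\max\{1,\pi u/6\}$. The measure $-\omega'(u)u^2\,du/2$ has mass $M_1$ and first moment $3M_2/2$. By Fubini's theorem and Jensen's inequality,
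$$\int_0^\infty\omega(x)\,m\varphi(sx)\,dx=\int_0^\infty g(u)\,\frac{-\omega'(u)u^2}2\,du\le M_1\,g\Big(\frac{3M_2}{2M_1}\Big)\le\max\Big\{M_1,\frac{\pi M_2}4\Big\}.$$

It remains to prove (8). Put $y=6s/\pi$ and
$$\Psi(y)=\int_0^y\varphi=\frac{y^2}2+y-(1+y)\ln(1+y).$$
Then
$$g(6/\pi)=\frac{\pi^2}{18}\cdot\frac{m\Psi(y)}s=\frac{2ms^2}\pi\cdot\frac{6\Psi(y)}{y^3}.$$
Note that $\pi^2/18<0.55$. For $m=1$ we have $\Psi(y)<\Psi(3.82)<3.54$, so $g(6/\pi)<0.98$. For $m=2$ we have $\Psi(y)<\Psi(2.4)<1.12$, so $g(6/\pi)<0.99$.

For $m\ge3$ we have $s\le s_3<1$, so $y<2$. By (7), $2ms^2/\pi\le1+4y/9$. It therefore suffices to show that
$$f(y)=\frac{y^3}{6(1+4y/9)}-\Psi(y)\ge0\qquad\text{on }[0,2].$$
Here $f(0)=f'(0)=f''(0)=0$, and $f'''(y)=(1+4y/9)^{-4}-(1+y)^{-2}$. The third derivative is positive on $(0,9/16)$ and negative afterwards. Hence $f''$, $f'$ and $f$ are each initially positive and change sign at most once. Finally, $f(2)=12/17-4+3\ln3>0$. ∎

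*Lower bound on $\Delta(z)$.* Rescale time so that $\Delta_1=1$. Then $m_j$ devices of kind $j$ have average AoI at least one. This gives
$$m_j\lambda_j\le1\ \ \text{for type-2 kinds},\qquad\mu_j\le s_{m_j}\ \ \text{for type-1 kinds}. \tag{9}$$
Let $w=w(z)$, let $Q(x)=ax+(w-a)\pi x^2/4$ attain the minimum in (5), and put $\omega=e^{-Q}$. The derivative of the objective in (5) with respect to $a$ is $\pi M_2/4-M_1$. Whether $a$ is interior or an endpoint, optimality therefore gives
$$\int_0^\infty\omega Q=w\Lambda,\qquad\Lambda=\max\{M_1,\pi M_2/4\}.$$
By (9) and Lemma 3, $\int\omega H_j\le\Lambda/m_j$ for every $j$. Hence $\int\omega H_z\le\int\omega Q$. Integrating $e^{-H_z}\ge\omega(1+Q-H_z)$ gives $\Delta(z)\ge\kappa(w)$.

The function $\kappa$ is decreasing. At $a=w$, the derivative above is $\pi/(2w^3)-1/w^2$, which is nonpositive for $w\ge\pi/2$. Since the objective is convex in $a$, we get $\kappa(w)=1/w$ in that range. As $h>\pi/2$, the bounds on $w(z)$ following Fact 1 give $G_1^{\rm div}(\mathcal E)\le1/\kappa(1)$ and $G_1(\mathcal E)\le h$.

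*Tightness.* Let $B=1$. Offer type-1 devices of rate $s_m$ and type-2 devices of rate $1/m$, both at price $1/m$, so that $\Delta_1=1$. Buy $\lfloor am\rfloor$ type-2 devices and spend the rest on type-1 devices. As $m\to\infty$, the hazard converges pointwise to $ax+(1-a)\pi x^2/4$. Convexity gives $H_z(x)\ge xH_z(1)$ for $x\ge1$, so dominated convergence applies. With the best $a$, the average AoI tends to $\kappa(1)$.

For general prices, note that $\sum_{i\le r}1/(q_i+1)=1-1/q_{r+1}<1$. Take $r$ type-2 kinds with rates $1/q_i$ and prices slightly above $1/(q_i+1)$, with total price below $B=1$. Then $m_i=q_i$ and $\Delta_1=1$. One device of each kind gives AoI $1/\sum_{i\le r}q_i^{-1}$, which tends to $1/h$. ∎

### C. Proof of Corollaries 1 and 2

*Corollary 1.* Theorem 1 covers bounded $m$, so let $m$ be large. Normalize $\Delta_1=1$. By (7) and (9), $\lambda_j\le1/m_j$ and $\mu_j^2\le5/m_j$, where $m_j\ge m$.

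For an optimal $z$, put $\alpha=\sum z_j\lambda_j$ and $\beta=\sum z_j\mu_j^2$, each summed over the relevant type. Then $\beta\le5h$ and $H_z(x)\le\alpha x+\beta x^2/2$. Also $\alpha+\beta>1/4$. Otherwise $H_z\le1/2$ on $[0,2]$, which would give $\Delta(z)\ge2e^{-1/2}>\Delta_1$.

Spend the type-2 part of the cost of $z$ on a kind maximizing $\lambda_j/c_j$. Spend the type-1 part on a kind maximizing $\mu_j^2/c_j$. Round both quantities down. By (2), the new hazard satisfies
$$\tilde H(x)\ge\Big(\alpha-\frac1m\Big)x+\frac{(\beta-5/m)\,x^2}{2\big(1+x\sqrt{5/m}\big)}.$$
Hence $H_z-\tilde H\le C'm^{-1/2}(1+x)^3$ for an absolute $C'$. For large $m$ we also have $\tilde H(1)\ge1/10$, so $\tilde H(x)\ge x/10$ for $x\ge1$. Integrating
$$e^{-\tilde H}-e^{-H_z}\le e^{-\tilde H}(H_z-\tilde H)$$
shows that the AoI increases by $O(m^{-1/2})$. The claim follows because $\Delta_*\ge1/h$. ∎

*Corollary 2.* An optimal deployment leaves less than one unit of the budget unspent. If its type-2 share is $\sigma$, it has $\sigma B/k$ type-2 devices and $(1-\sigma)B+O(1)$ type-1 devices. Substitute $x=y\lambda/(k\mu^2)$ in (1). Along any sequence of such deployments whose shares converge to $\sigma$, dominated convergence as in Appendix B gives
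$$\frac{k\mu^2}\lambda\Delta(z)\to f_t(\sigma)=\int_0^\infty e^{-t\sigma y-t(1-\sigma)y^2/2}\,dy.$$
Every $\sigma\in[0,1]$ is a limit of feasible shares, because $k/B\to0$. The function $f_t$ is strictly convex, so the optimal shares converge to its unique minimizer. Finally,
$$f_t'(0)=\sqrt{\frac\pi{8t}}-1,\qquad f_t'(1)=\frac{1-t}{t^2}.$$
The minimizer is $0$ exactly when $f_t'(0)\ge0$, and is $1$ exactly when $f_t'(1)\le0$. ∎

### D. Proof of Theorem 2

*Upper bound.* Consider a feasible deployment with $n$ kinds, where $n$ exceeds a sufficiently large absolute constant. Use the notation of Lemma 1 with
$$R=\frac{\sqrt{n\ln n}}{50},\qquad\theta=n^{-1/8},\qquad d=1+\Big\lceil\frac{16R}{\ln n}\Big\rceil.$$
Call a deployed type-1 kind *fast* if $\mu_jX>\theta$. By (2), each fast kind contributes at least $\theta^2/4$ to $H(X)=R$. There are thus at most $4Rn^{1/4}\le n/3$ fast kinds. Build a separated family from the other kinds.

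For a member $S$ and $t\in[0,1]$, expand $F_S(Xt)=\sum_{k\ge1}a_k(S)t^k$. The coefficient $a_1(S)\in[0,R]$ comes from the type-2 devices. For $k\ge2$,
$$a_k(S)=\frac{(-1)^k}k\sum_{j\in S,\ \text{type-1}}z_j(\mu_jX)^k.$$
By (2), $\sum z_j(\mu_jX)^2\le4R$ over these kinds, so $|a_k(S)|\le2R\theta^{k-2}$ for $k\ge2$. Since $\theta^{d-1}\le e^{-2R}$,
$$\sum_{k>d}|a_k(S)|\le4Re^{-2R}.$$

Partition $[-2R,2R]^d$ into cells of side at most $e^{-2R}$. The number of cells needed is at most
$$(4Re^{2R}+1)^d\le e^{3Rd}=\exp\Big(\frac{48n}{2500}+o(n)\Big)<e^{n/25}.$$
Two members of the family therefore have $(a_1,\dots,a_d)$ in the same cell. For these two, $|\delta|\le(d+8R)e^{-2R}\le e^{-R}$ on $[0,X]$. Lemma 1 applies with $\eta=e^{-R}$, and multiplies the AoI by at most $1+64e^{-R}$.

Start from an optimal deployment and repeat this step until at most $K$ kinds remain. The successive values of $n$ are distinct and exceed $K$. For large $K$ we obtain
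$$\frac{\Delta_K}{\Delta_*}\le\exp\Big(64\sum_{n>K}e^{-\sqrt{n\ln n}/50}\Big)\le1+e^{-\sqrt{K\ln K}/100}.$$

*Lower bound.* Let $K$ be large, and now put
$$n=2K,\qquad L=\sqrt{n\ln n},\qquad d=\lceil L/\ln n\rceil.$$
We use $n$ type-1 kinds with rates $u_j/\sqrt n$, where
$$u_j\in U_j=\Big[1+\frac{j-1}n,\ 1+\frac{j-1/2}n\Big].$$
By (2), $\varphi(y)/y^2$ is decreasing, so $\varphi(x)\le nH_j(x)\le2x^2$. As $\varphi(x)\ge(x-1)_+/2$, condition (4) holds. Take the prices and budget of Lemma 2.

Let $Z$ be the set of nonnegative integer vectors with at most $K$ nonzero entries and sum at most $C_0n$. It contains every feasible deployment with at most $K$ kinds. It does not depend on the $u_j$, and $|Z|\le2^{(C_0+1)n}$. Define
$$p_k(z)=\sum_j(z_j-1)u_j^k.$$

*Step 1: choosing the rates.* Draw the $u_j$ independently and uniformly from the $U_j$. Fix $z\in Z$ and choose $d\le K$ indices with $z_j=0$. Call the corresponding variables $v_1<\dots<v_d$, and condition on all the others.

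If $|p_k(z)|\le\varepsilon$ for $k=2,\dots,d+1$, then the vector
$$T(v)=\Big(\sum_iv_i^k\Big)_{k=2}^{d+1}$$
lies in a fixed cube of side $2\varepsilon$. The intervals $U_j$ are at least $1/(2n)$ apart. On the box in which $v$ ranges, the Jacobian determinant of $T$ is therefore
$$(d+1)!\,\prod_iv_i\prod_{i<i'}(v_{i'}-v_i)\ge(2n)^{-d(d-1)/2}.$$

The map $T$ is also injective on this box. Indeed, $T(v)-T(v')=M(v-v')$, where column $i$ of $M$ is the average of the $i$th Jacobian column between $v_i'$ and $v_i$. That column depends only on the $i$th variable. By multilinearity, $\det M$ is an average of Jacobian determinants at points of the box, and so is positive.

The density of $v$ is $(2n)^d$. A change of variables now gives
$$\Pr\big[\,|p_k(z)|\le\varepsilon\text{ for }2\le k\le d+1\,\big]\le(2\varepsilon)^d(2n)^{d^2}.$$
We have $dL\ge n$ and $d^2\ln(2n)=O(n)$. Take $\varepsilon=e^{-C_1L}$ with a sufficiently large absolute $C_1$. Then these probabilities sum to less than one over $Z$. Fix rates for which every $z\in Z$ has $|p_k(z)|>\varepsilon$ for some $k\in\{2,\dots,d+1\}$.

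*Step 2: from power sums to the AoI.* For $z\in Z$ and $x\in[0,1]$, write
$$\delta(x)=H_z(x)-H_{\mathbf 1}(x)=\sum_{k\ge2}b_kx^k,\qquad b_k=\frac{(-1)^kp_k(z)}{k\,n^{k/2}}.$$
Every coefficient satisfies $|b_k|\le(C_0+1)n(2/\sqrt n)^k$. Since $d\ln n=O(L)$, Step 1 gives some $k\le d+1$ with $|b_k|\ge e^{-C_2L}$, where $C_2>0$ is absolute.

Let $P$ be the truncation of $\delta$ at degree $D=\lceil4(C_2+2)L/\ln n\rceil\ge d+1$. For large $n$,
$$\sup_{[0,1]}|\delta-P|\le(C_0+1)n(2/\sqrt n)^D\le n^{-D/4}\le e^{-(C_2+2)L}.$$
The orthonormal Legendre polynomial of degree $r$ on $[0,1]$ has coefficients of absolute value
$$\sqrt{2r+1}\binom rk\binom{r+k}k\le\sqrt{2r+1}\,8^r.$$
Expanding $P$ in this basis and applying the Cauchy–Schwarz inequality gives
$$|b_k|\le(D+1)8^D\|P\|_{L^2[0,1]}\le e^L\|P\|_{L^2[0,1]},$$
because $D=o(L)$. Hence
$$\|\delta\|_{L^2[0,1]}\ge e^{-(C_2+1)L}-e^{-(C_2+2)L}\ge e^{-(C_2+2)L}.$$
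Lemma 2 now gives $\Delta_K/\Delta_*\ge1+\gamma e^{-2(C_2+2)L}$. ∎

### E. Proof of Theorem 3

*One kind.* Normalize $\Delta_1=1$. We use the classical exponential bound for IFR distributions [18], whose proof is short. Let $Y$ have survival function $e^{-m_jH_j}$. Then $\mathbb E[Y]\ge1$, and $m_jH_j(Y)$ is a unit exponential variable. Jensen's inequality gives $m_jH_j(\mathbb E[Y])\le1$. By convexity, $m_jH_j(x)\le x$ on $[0,1]$. Therefore
$$\Delta(z)\ge\int_0^1e^{-w(z)x}\,dx.$$
The bounds $w(z)\le1$ and $w(z)\le h$ give the two upper bounds.

For tightness, use a delayed kind with hazard $\lambda(x-1)_+$. Any number of these devices has average AoI above one. As $\lambda\to\infty$, adding one of them to a deployment truncates the integral (1) at $x=1$.

In the divisible case, let $B=1$ and offer this kind together with a type-2 kind of rate $1/m$, both at price $1/m$. Then $\Delta_1=1$. One delayed device and $m-1$ ordinary devices give an AoI tending to $1-1/e$ as $\lambda,m\to\infty$.

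In the general case, add the delayed kind to the last construction of Appendix B, priced at the unspent budget. Then $\Delta_1=1$, and one device of each kind gives an AoI tending to $(1-e^{-h})/h$ as $\lambda,r\to\infty$.

*Upper bound for $K$ kinds.* Consider a feasible deployment with $n$ kinds, where $n$ exceeds a sufficiently large absolute constant. Use the notation of Lemma 1 with $R=\lceil4\ln n\rceil$. Since $e^{-H}$ is continuous, there are points $0=x_0<x_1<\dots<x_R=X$ with $H(x_k)=k$. Put $I_k=[x_{k-1},x_k]$. Convexity gives $|I_k|\le x_1\le e\Delta$.

For a set $S$ of deployed kinds, both $F_S$ and $H-F_S$ are nondecreasing on $[0,X]$. Hence
$$f_{S,k}=F_S-F_S(x_{k-1})$$
is a convex function from $I_k$ to $[0,1]$. Apply Fact 3 on $I_k$ with
$$\varepsilon_k=\Big(\frac{100\,C_ek^2}n\Big)^2.$$
For large $n$, this is at most $\varepsilon_0$ for all $k\le R$. Label each member $S$ of a separated family by the following data:

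1. for each $k$, a ball of the cover that contains $f_{S,k}$;
2. the integers $\lfloor n^4F_S(x_k)\rfloor$ for $k=1,\dots,R$;
3. the integer $\lfloor n^4\Delta^{-1}\int_0^Xe^{-H}F_S\rfloor$.

All these integers lie in $[0,Rn^4]$. The number of labels is therefore at most
$$\exp\Big(\frac n{100}\sum_{k\ge1}k^{-2}\Big)(Rn^4+1)^{R+1}<e^{n/25}.$$
So two distinct members $S,S'$ have the same label. Put $\delta=F_S-F_{S'}$.

On $I_k$ we have $\delta=f_{S,k}-f_{S',k}+\delta(x_{k-1})$, and item 2 gives $|\delta(x_{k-1})|\le n^{-4}$. Thus $|\delta|\le2$ on $[0,X]$. Item 3 gives $|\int_0^Xe^{-H}\delta|\le n^{-4}\Delta$. Items 1 and 2 give
$$\int_0^Xe^{-H}\delta^2\le\sum_{k=1}^Re^{1-k}(2\varepsilon_k+n^{-4})^2|I_k|=O(n^{-4})\,\Delta,$$
since $\sum_kk^8e^{-k}<\infty$. As $e^{-R}\le n^{-4}$, Lemma 1 leaves at most $12n/13$ kinds and multiplies the AoI by at most $1+C_3n^{-4}$, with $C_3$ absolute.

Repeat this step from an optimal deployment until at most $K$ kinds remain. Read backwards, the values of $n$ start above $K$ and grow by a factor of at least $13/12$. For large $K$,
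$$\frac{\Delta_K}{\Delta_*}\le\exp\Big(C_3K^{-4}\sum_{i\ge0}(12/13)^{4i}\Big)=1+O(K^{-4}).$$
The remaining values of $K$ are covered by $G_K(\mathcal I)\le G_1(\mathcal I)<3$.

*Lower bound for $K$ kinds.* Let $n=2K$ and $\tau_j=(j-\frac12)/n$, and take
$$H_j(x)=\frac{(x-\tau_j)_+}n,\qquad j=1,\dots,n.$$
Condition (4) holds, so we may use the prices and budget of Lemma 2. A deployment $z$ with at most $K$ kinds omits at least $K$ kinds.

If $z_j=0$, then on $[(j-1)/n,\,j/n]$ the function $H_z-H_{\mathbf 1}$ equals an affine function minus $|x-\tau_j|/(2n)$. The squared distance in $L^2[-r,r]$ from $|x|$ to the affine functions is $r^3/6$. With $r=1/(2n)$, this interval contributes at least $1/(192n^5)$ to $\int_0^1(H_z-H_{\mathbf 1})^2$. Summing over the omitted kinds gives
$$\frac{\Delta_K}{\Delta_*}\ge1+\frac{\gamma K}{192n^5}=1+\frac\gamma{6144K^4}.\qquad∎$$

### F. Proof of Theorem 4

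Let $n=K+1$, with unit prices and $B=n$. Fix $T>1$, and define
$$\tau_1=1,\qquad\tau_{j+1}=T(2\tau_j)^n\quad(j=1,\dots,n).$$
The service time of kind $j$ is either $\tau_j$ (short) or $2\tau_{n+1}$ (long). Choose the probabilities so that the device spends a fraction $p_j=1/\tau_{j+1}$ of its time in long services.

In steady state the current service is long with probability $p_j$, and its elapsed part is then uniform on $[0,2\tau_{n+1}]$. The previous service is long with probability at most $p_j$. Therefore
$$\tau_j\le A_j\le4\tau_{n+1},\qquad\Pr[A_j>2\tau_j]\le2p_j,\qquad\Pr[A_j>\tau_{n+1}]\ge p_j/2.$$
With one device of each kind, splitting (1) at the points $2\tau_1,\dots,2\tau_n$ gives
$$\Delta(\mathbf 1)\le2+\sum_{j<n}2\tau_{j+1}\cdot2p_j+4\tau_{n+1}\cdot2p_n=4n+6.$$

A feasible deployment with at most $K$ kinds omits some kind $j$. Let $x<\tau_{j+1}$. Every device of a kind $i>j$ has age above $x$. Every device of a kind $i<j$ has age above $x$ with probability at least $p_i/2\ge1/(2\tau_j)$. There are at most $n$ devices, so
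$$\Delta(z)\ge\tau_{j+1}(2\tau_j)^{-n}=T.$$
Hence $\Delta_K/\Delta_*\ge T/(4n+6)$, and $T$ is arbitrary. ∎
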